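# The cost of a small distance measure parameter in the aggregate subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kiwiel's aggregate subgradient method penalizes a past subgradient by $\max\{|e|,\gamma s^2\}$, where $e$ is its linearization error and $s$ measures distance. The absolute value is meant to permit a small $\gamma$, but the convergence theory makes no use of it. We determine what it gains, assuming that stored subgradients have bounded age and that distance resets are switched off. For locally Lipschitz functions that are bounded below and have bounded subgradients, a point of given approximate stationarity is reached after $O(\gamma^{-1/2})$ long serious steps and null steps. For weakly convex functions the bound covers all steps. If the gradient is Lipschitz, its norm falls to $\varepsilon$ within $O(\gamma^{-1/2}(1+D/\varepsilon^2))$ iterations, where $D$ is the objective decrease, and this order is attained. No other treatment of negative errors improves the worst-case exponent $1/2$. Without the absolute value, order $\gamma^{-1}$ iterations may be needed.

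*Mathematics Subject Classification:* Primary 65K05, Secondary 90C26, 90C60.

*Keywords:* Nonsmooth optimization, bundle methods, subgradient locality measures, aggregation, efficiency estimates.

## 1. Introduction

This paper studies the price of choosing a small distance measure parameter $\gamma$ in Kiwiel's method [5] for minimizing a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$. A subgradient with linearization error $e$ and distance measure $s$ enters the direction finding subproblem through the locality measure

$$\alpha(e,s)=\max\{|e|,\gamma s^2\}.\tag{1.1}$$

Mifflin [9] had used $\alpha_M(e,s)=\max\{e,\gamma s^2\}$. A small $\gamma$ is attractive because it leaves the cutting plane model nearly intact where $f$ is convex. Kiwiel remarks, without proof, that his measure permits such a choice, and adds that his convergence theory holds equally for $\alpha_M$. Measures of the form (1.1) were adopted in many later methods, e.g. [3,10]. We ask whether the absolute value gives a provable advantage as $\gamma\downarrow0$, and how large that advantage is.

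The gain is a square root. Suppose that resets are switched off and that only recent subgradients are stored besides the aggregate. On functions with a Lipschitz gradient, the worst-case number of iterations has order $\gamma^{-1/2}$ for (1.1) and $\gamma^{-1}$ for $\alpha_M$. Moreover, no measure that agrees with these two for $e\ge0$ does better than $\gamma^{-1/2}$. The upper bound does not depend on $N$. It extends to nonsmooth functions, with a factor involving the size of the subgradients, except that we bound the number of short serious steps only under weak convexity.

The underlying difficulty is that distant subgradients can make a nonstationary point look stationary. With the absolute value, a negative aggregate error grows geometrically and frees the method. But the aggregate subgradient also acts like a momentum. It can carry the iterates along a level set while the error stays positive. This motion is limited by the distance term, and it can last for order $\gamma^{-1/2}$ steps.

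Efficiency estimates for convex bundle methods are given in [6,1]. The closest nonconvex results that we know are the $O(\varepsilon^{-4})$ bounds of [7,8] for weakly convex functions, and the $O(\varepsilon^{-2})$ bound of [8] for smooth ones. These methods convexify $f$ with a known modulus, so that no negative errors remain, and their nonsmooth stationarity criteria differ from ours. In [4] the convexification parameter is estimated during the run. The estimates of [11] for Lipschitz functions concern a different algorithm, which samples subgradients within a prescribed radius. We know of no earlier estimate of the effect of $\gamma$, and of no result that separates the two measures.

Section 2 recalls the method. Upper bounds are derived in Section 3 and lower bounds in Section 4. Section 5 contains our conclusions.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm. The Clarke subgradient computed at $x$ is denoted by $g_f(x)$. We call $f$ *$\rho$-weakly convex* if $f+\frac\rho2|\cdot|^2$ is convex.

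## 2. The method

We restate Algorithm 2.1 of [5] with zero stopping tolerance, giving the subproblem in its dual form. The positive parameters $m_L,m_R,m_\alpha,\bar t$ satisfy $m_L+m_\alpha<m_R<1$ and $\bar t\le1$. We take $0<\gamma\le1$ and a reset parameter $0<\bar a\le\infty$.

The method generates iterates $x^k$ and trial points $y^j$, with $y^1=x^1$ and $J^1=\{1\}$. Put $g^j=g_f(y^j)$, $f_j(x)=f(y^j)+\langle g^j,x-y^j\rangle$ and

$$\Delta_k=f(x^k)-f(x^{k+1}),\qquad \delta_k=|x^{k+1}-x^k|,$$

$$e_j^k=f(x^k)-f_j(x^k),\qquad s_j^k=|y^j-x^j|+\sum_{i=j}^{k-1}\delta_i,\qquad \alpha_j^k=\alpha(e_j^k,s_j^k).$$

Let $c(k)$ be the last index $j\le k$ such that $j=1$ or step $j-1$ was serious. Thus $y^{c(k)}=x^k$.

### 2.1. Algorithm

*Step 1: Direction finding.* Find nonnegative multipliers $\lambda_j^k$, $j\in J^k$, and $\lambda_p^k$, with sum one, that minimize

$$\tfrac12\Big|\sum_j\lambda_jg^j+\lambda_pp^{k-1}\Big|^2+\sum_j\lambda_j\alpha_j^k+\lambda_p\alpha_{k-1}^+.\tag{2.1}$$

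The aggregate terms are absent if $k=1$ or if step $k-1$ ended in a reset. Set

$$(p^k,e_k,s_k)=\sum_j\lambda_j^k(g^j,e_j^k,s_j^k)+\lambda_p^k(p^{k-1},e_{k-1}^+,s_{k-1}^+),$$

$$\alpha_k=\alpha(e_k,s_k),\qquad v_k=|p^k|^2+\alpha_k,\qquad w_k=\tfrac12|p^k|^2+\alpha_k.$$

Stop if $w_k=0$. (Our $v_k$ is $|v^k|$ in [5].)

*Step 2: Line search.* Find $0\le t_k\le t_k'\le1$ such that $x^{k+1}=x^k-t_kp^k$ and $y^{k+1}=x^k-t_k'p^k$ satisfy

$$\Delta_k\ge m_Lt_kv_k\tag{2.2}$$

and give one of the following:

- a *long serious step*: $t_k=t_k'\ge\bar t$;
- a *short serious step*: $0<t_k=t_k'<\bar t$ and
$$\alpha\big(f(x^k)-f_{k+1}(x^k),\delta_k\big)>m_\alpha v_k;\tag{2.3}$$
- a *null step*: $t_k=0$, $t_k'\le\bar t$ and
$$\alpha_{k+1}^{k+1}+\langle g^{k+1},p^k\rangle\le m_Rv_k.\tag{2.4}$$

*Step 3: Updating.* Choose $J^{k+1}\subset J^k\cup\{k+1\}$ containing $k+1$ and $c(k+1)$. Set

$$e_k^+=e_k-\Delta_k+t_k|p^k|^2,\qquad s_k^+=s_k+\delta_k,\qquad \alpha_k^+=\alpha(e_k^+,s_k^+).\tag{2.5}$$

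*Step 4: Distance resetting.* A reset occurs if the step was serious and $s_j^{k+1}>\bar a$ for some $j$ stored at any time since the last reset (or the start). The aggregate is then dropped, and $J^{k+1}$ is reduced, keeping $k+1$, so that all its members have $s_j^{k+1}\le\bar a$. In either case increase $k$ and return to Step 1.

We suppose that every line search succeeds; see [5] for a procedure and a sufficient condition. In Section 3 we also suppose that the stored subgradients have *bounded age*: for some integer $M\ge1$,

$$J^k\subset\{k-M+1,\dots,k\}\cup\{c(k)\}\quad\text{for all }k.\tag{2.6}$$

This does not restrict the age of the information in the aggregate.

Since $\alpha$ is convex, $w_k$ is at most the minimum of (2.1). The optimality conditions for (2.1) give a number $\hat v_k\ge v_k$ such that

$$\alpha_j^k+\langle g^j,p^k\rangle\ge\hat v_k\quad(j\in J^k),\qquad \alpha_{k-1}^++\langle p^{k-1},p^k\rangle\ge\hat v_k,\tag{2.7}$$

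with equality wherever the multiplier is positive. The last condition applies when the aggregate is present. Since $\alpha_{c(k)}^k=0$, we have

$$|p^k|^2\le2w_k\le|g_f(x^k)|^2,\qquad\langle g_f(x^k),p^k\rangle\ge v_k.\tag{2.8}$$

To compare runs with different $\gamma$, we need a target that does not involve $\gamma$. We call $x^k$ *$\varepsilon$-stationary* if there exists

$$(p,e,s)\in\operatorname{conv}\{(g^j,e_j^k,|y^j-x^k|):j\le k\}\quad\text{with}\quad|p|\le\varepsilon,\quad|e|\le\varepsilon^2,\quad s\le\varepsilon.$$

Up to a constant, this says that some aggregate of the computed subgradients passes the stopping test of [5] for $\gamma=1$ and tolerance $\varepsilon^2$. A related notion based on mean square distances appears in [12].

If $\nabla f$ is $\rho$-Lipschitz, $\varepsilon$-stationarity gives $|\nabla f(x^k)|\le(1+\rho)\varepsilon$. In general, if $|g^j|\le L$ and $r>\varepsilon$, we may discard the points farther than $r$ from $x^k$. This yields an element of Goldstein's $r$-subdifferential [2] of norm at most $\varepsilon+2L\varepsilon/r$.

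The triple $(p^k,e_k,s_k)$ is a convex combination of the triples $(g^j,e_j^k,s_j^k)$, and $s_j^k\ge|y^j-x^k|$. Hence $w_k>\gamma\varepsilon^2/2$ until an $\varepsilon$-stationary point is found. Inserted into the usual arguments, this bound yields only $O(\gamma^{-1})$ long serious steps and $O(\gamma^{-2})$ null steps.

## 3. Efficiency

In this section we reduce both exponents to $1/2$. The letter $C$ denotes positive constants that depend only on $m_L,m_R,m_\alpha,\bar t$ and $M$. Replacing $f$ by $\varepsilon^{-2}f(\varepsilon\,\cdot)$ and $\bar a$ by $\bar a/\varepsilon$ rescales the run without changing $\gamma$. We therefore take $\varepsilon=1$ in the lemmas.

We begin with a single step $k$ that does not end in a reset. Put

$$\theta_k=1-\lambda_p^{k+1},\qquad\beta_k=\sum_j\lambda_j^{k+1}\alpha_j^{k+1}.$$

Thus $\theta_k$ is the fraction of the aggregate that is renewed. Comparison with the choice $\lambda_p=1$ in (2.1) gives

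$$\tfrac12|p^{k+1}|^2+\beta_k\le\tfrac12|p^k|^2+\theta_k\alpha_k^+.\tag{3.1}$$

The aggregation rule gives

$$|e_{k+1}-(1-\theta_k)e_k^+|\le\beta_k,\qquad s_{k+1}\ge(1-\theta_k)(s_k+\delta_k).\tag{3.2}$$

By (2.2) and (2.5), $|e_k^+-e_k|\le\Delta_k/m_L$ and $0\le\gamma(s_k^+)^2-\gamma s_k^2\le2t_kv_k$. Therefore

$$|\alpha_k^+-\alpha_k|\le2\Delta_k/m_L,\qquad w_{k+1}\le w_k+2\Delta_k/m_L.\tag{3.3}$$

Also $v_k\ge|p^k|\sqrt{w_k}$, so

$$\Delta_k\ge m_L\sqrt{w_k}\,\delta_k.\tag{3.4}$$

Fix $\mu$ with $0<\mu\le m_L\min\{\bar t,(1-m_R)/4\}$. Call step $k$ *full* if $\Delta_k\ge\mu v_k$. Call it *cutting* if it is not full and satisfies (2.4). Long serious steps are full, and null steps are cutting. The first estimate below adapts the classical one for null steps; cf. [5, Lemma 3.2].

**Lemma 3.1.** *Suppose that step $k$ is cutting and does not end in a reset. Let $L$ bound $|g_f(x^k)|$ and $|g^j|$, $j\in J^{k+1}$, and put $c_0=(1-m_R)^2/32$. Then*

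$$w_{k+1}\le w_k+2\Delta_k/m_L-c_0w_k^2/L^2,\qquad\theta_k\ge c_0w_k/L^2.$$

**Proof.** By (2.4), (3.3) and the choice of $\mu$,

$$\sigma:=\langle p^k-g^{k+1},p^k\rangle+\alpha_k^+-\alpha_{k+1}^{k+1}\ge(1-m_R)v_k-2\Delta_k/m_L\ge(1-m_R)w_k/2.$$

At the multipliers $\lambda_{k+1}=\nu$, $\lambda_p=1-\nu$, the next subproblem has value at most $\frac12|p^k|^2+\alpha_k^+-\nu\sigma+2\nu^2L^2$. The choice $\nu=(1-m_R)w_k/(8L^2)\le1$ proves the first estimate.

The second is trivial if $\theta_k=1$. Otherwise the aggregate condition in (2.7) holds with equality at iteration $k+1$, and so

$$\sigma\le\langle g^{k+1}-p^k,p^{k+1}-p^k\rangle\le4L^2\theta_k.\qquad\square$$

We now examine the stretches on which $w_k$ is misleadingly small. For $i\le j$ write $D_{ij}=f(x^i)-f(x^j)$ and $\ell_{ij}=\sum_{k=i}^{j-1}\delta_k$. The *steps of* an integer interval $[i,j]$ are $i,\dots,j-1$.

Let $0<\eta\le\min\{1/14,1/(4M)\}$. An interval $T=[k_0,k_1]$ is a *trap* if:

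(a) none of its steps ends in a reset, and no $x^k$, $k\in T$, is 1-stationary;

(b) $D_{k_0k_1}\le\eta^2$, and $w_k\le\eta^2$ for $k\in T$;

(c) $s_j^k\le1/2$ for all $k\in T$ and $j\in J^k$.

In a trap $|p^k|\le1$ and $|e_k|\le1$. Hence $s_k>1$ and $w_k>\gamma$. The constants in the next three lemmas do not depend on $\eta$. We fix $\eta$ small enough, in terms of $m_L$ and $M$, for their proofs.

The main observation is that a trap renews very little of the aggregate, however long its path may be.

**Lemma 3.2.** *If $i\le j$ belong to a trap, then*

$$\sum_{k=i}^{j-1}\theta_k\le C\big(\sqrt{w_i}+\sqrt{w_j}+D_{ij}\big).$$

**Proof.** First let $\ell_{ij}\le1/2$. Put $\Theta=1-\prod_{k=i}^{j-1}(1-\theta_k)$, and assume $\Theta>0$. The aggregate linearizations $\tilde f_k(x)=f(x^k)-e_k+\langle p^k,x-x^k\rangle$ satisfy

$$\tilde f_j=(1-\Theta)\tilde f_i+\Theta\bar f,$$

where $\bar f$ is a convex combination of functions $f_r$ with $r\in J^k$, $i<k\le j$. By (c), all these have $|y^r-x^j|\le1$. Since $x^j$ is not 1-stationary, either $|\nabla\bar f|>1$ or $|f(x^j)-\bar f(x^j)|>1$. But

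$$\Theta\nabla\bar f=p^j-(1-\Theta)p^i,$$

$$\Theta\big(f(x^j)-\bar f(x^j)\big)=e_j-(1-\Theta)\big(e_i-D_{ij}-\langle p^i,x^j-x^i\rangle\big).$$

In both cases $\Theta\le3(\sqrt{w_i}+\sqrt{w_j})+D_{ij}\le7\eta\le1/2$. The assertion follows from $\sum\theta_k\le-\ln(1-\Theta)\le2\Theta$.

In general, each step has length at most $\sqrt2\eta<1/8$. Divide the steps of $[i,j]$ into consecutive groups of total length between $1/8$ and $1/4$, and a remainder of length less than $1/8$. By (3.4), each group $G$ contains an index $k$ with

$$\sqrt{w_k}\le\frac8{m_L}\sum_{r\in G}\Delta_r.$$

These indices cut $[i,j]$ into intervals of path length at most $1/2$. Apply the first case to each interval and add the results. $\square$

Thus the sum $\kappa$ of the $\theta_k$ over the steps of a trap satisfies $\kappa\le C\eta\le1/4$. Iterating (3.2), we obtain

$$s_i+\ell_{ij}\le2s_j\le2\sqrt{w_j/\gamma}\qquad\text{for }i\le j\text{ in a trap.}\tag{3.5}$$

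The next result shows that $w_k$ cannot rise far and then fall again within a trap. It is here that we need the absolute value in (1.1).

**Lemma 3.3.** *Let $i\le j$ belong to a trap, and let $\omega\ge\max\{w_i,w_j\}$. Then $w_k\le C\omega$ for $i\le k\le j$, and*

$$|p^j|^2\le2w_i+C\eta\omega,\qquad D_{ij}\le C\omega+\sum_{k=i}^{j-1}t_k|p^k|^2.\tag{3.6}$$

**Proof.** Let $\bar w=\max_{i\le k\le j}w_k$. We first show that $\alpha_k^+\le4\bar w$ for $i\le k<j$. If $\alpha_k^+=\gamma(s_k^+)^2$, then (3.2) gives $(1-\theta_k)^2\alpha_k^+\le\bar w$. Otherwise (3.1) and (3.2) give

$$(1-\theta_k)\alpha_k^+\le|e_{k+1}|+\beta_k\le2\bar w+\theta_k\alpha_k^+.$$

Both cases yield the claim, since $\theta_k\le1/4$.

Put $b=w_i+8\kappa\bar w$ and $\xi_k=e_{k+1}-e_k^+$. Then $|\xi_k|\le\beta_k+\theta_k\alpha_k^+$, so summation of (3.1) gives

$$|p^k|^2\le2b\quad(i\le k\le j),\qquad\sum_{k=i}^{j-1}|\xi_k|\le b.\tag{3.7}$$

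By (2.5) and (2.2),

$$e_{k+1}=e_k+u_k+\xi_k,\qquad u_k:=t_k|p^k|^2-\Delta_k\le t_k\big(2b-m_L|e_k|\big).\tag{3.8}$$

Thus $u_k\le2b$ always, and $u_k\le0$ whenever $|e_k|\ge h:=2b/m_L$.

We have $e_i\le h$. Summing (3.8) from the last index at which the error was at most $h$, we get $e_k\le h+3b$ throughout $[i,j]$. On the other hand, suppose that $e_k<-h-b$. Induction on $r$ gives

$$e_r\le e_k+|\xi_k|+\dots+|\xi_{r-1}|<-h\qquad(k\le r\le j),$$

and hence $e_k\ge e_j-b\ge-\omega-b$. Consequently $|e_k|\le h+3b+\omega$ on $[i,j]$.

By (3.5), $\gamma s_k^2\le4\omega$. Together with (3.7), these bounds give $\bar w\le C\omega+C\kappa\bar w$. For small $\eta$ it follows that $\bar w\le C\omega$. The first inequality in (3.6) now follows from (3.7), and the second by summing (3.8). $\square$

We can now count steps. In the next two lemmas, $L\ge1$ bounds the norms of all the subgradients computed up to the end of the interval.

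**Lemma 3.4.** *A trap has at most $C\gamma^{-1/2}/\mu$ full steps and at most $CL^2\gamma^{-1/2}$ cutting steps.*

**Proof.** Let $w_m$ be the least value of $w_k$ in the trap. For $k\ge m$, (3.6) gives $|p^k|^2\le2w_m+C\eta w_k$. For small $\eta$, either $|p^k|^2\le4w_m$ or $|p^k|^2\le m_Lv_k/2$. Hence

$$t_k|p^k|^2\le2\sqrt{w_m}\,\delta_k+\Delta_k/2\qquad(k\ge m).\tag{3.9}$$

For $q=1,2,\dots$, put $\omega=4^qw_m$, and let $K_q$ be the set of steps of the trap with $\omega/4\le w_k<\omega$. Suppose that $K_q$ is nonempty, with least element $i$ and greatest element $j$.

The steps $k<m$ of $[i,j]$ have $t_k|p^k|^2\le C\sqrt\omega\,\delta_k$ by Lemma 3.3. Their total length is at most $2\sqrt{w_m/\gamma}$ by (3.5). The other steps of $[i,j]$ satisfy (3.9) and have total length at most $2\sqrt{\omega/\gamma}$. Thus (3.6) gives $D_{ij}\le C\omega+C\sqrt{\omega w_m/\gamma}+D_{ij}/2$, that is,

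$$D_{ij}/\omega\le C\big(1+2^{-q}\gamma^{-1/2}\big).$$

The set $K_q$ contains at most $1+4D_{ij}/(\mu\omega)$ full steps. By Lemmas 3.1 and 3.2, it contains at most

$$1+\frac{4L^2}{c_0\omega}\sum_{k=i}^{j-1}\theta_k\le1+CL^2\big(\omega^{-1/2}+D_{ij}/\omega\big)$$

cutting steps. Since $\gamma<w_k\le1$ in the trap, $\omega^{-1/2}\le2^{-q}\gamma^{-1/2}$, and $K_q$ is empty for $q>1+\log_4(1/\gamma)$. Summation over $q$ completes the proof. $\square$

Put $\eta_0=m_L\eta^2/4$. An interval $[k_0,k_1]$ will be called a *block* if it satisfies (a) and $D_{k_0k_1}\le\eta_0$.

**Lemma 3.5.** *A block has at most $C\gamma^{-1/2}/\mu$ full steps, at most $CL^2\gamma^{-1/2}$ cutting steps, and path length at most $C\gamma^{-1/2}$.*

**Proof.** Let $k'$ be the first index of the block with $w_{k'}\le\eta^2/2$, or $k'=k_1$ if there is none.

Before $k'$ there are at most $1/\mu$ full steps, and the path length is at most $C$ by (3.4). The quantity $z_k=w_k+2D_{kk_1}/m_L$ is nonincreasing by (3.3), and $\eta^2/2<z_k\le2w_k$ for $k<k'$. By Lemma 3.1, each cutting step before $k'$ increases $1/z_k$ by at least $c_0/(4L^2)$. So there are at most $CL^2$ of them.

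If $k'<k_1$, then (3.3) gives $w_k\le\eta^2$ on $[k',k_1]$. For $k\ge k'+M$, condition (2.6) yields

$$s_j^k\le\sum_{r=k-M}^{k-1}|p^r|\le\sqrt2M\eta<1/2\qquad(j\in J^k).$$

Thus, apart from at most $M$ steps of length less than one, the rest of the block is a trap. Apply Lemma 3.4 and (3.5). $\square$

We return to a general $\varepsilon>0$. For a run $x^1,\dots,x^n$, let $D=f(x^1)-f(x^n)$, let $R$ be the number of resets in its $n-1$ steps, and put

$$B=\gamma^{-1/2}\big(1+R+D/\varepsilon^2\big).$$

**Theorem 3.6.** *Let $f$ be locally Lipschitz, let $0<\gamma\le1$, and let (2.6) hold. Suppose that none of $x^1,\dots,x^n$ is $\varepsilon$-stationary and that $|g^j|\le L$ for $j\le n$. Then the run contains at most $CB$ long serious steps and at most $CB(L/\varepsilon)^2$ null steps. If $\bar a\ge C(L+\varepsilon\gamma^{-1/2})$, then $R\le CD/\varepsilon^2$, so that $R$ may be omitted from $B$.*

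**Proof.** Scale to $\varepsilon=1$. Then $L\ge|g^1|>1$. Partition $[1,n]$, from left to right, into maximal blocks. The step that joins a block to the next one either ends in a reset or brings the decrease since the start of that block above $\eta_0$. Hence there are at most $1+R+D/\eta_0$ blocks. By Lemma 3.5, counting the joining steps separately, the run has

$$\text{at most }CB/\mu\text{ full steps and at most }CBL^2\text{ cutting steps.}\tag{3.10}$$

The largest admissible $\mu$ gives the first assertion.

Let step $k$ end in a reset, and let $i$ be the iteration following the previous reset, or $i=1$. By (2.6) and (2.8), every distance measure tested in Step 4 is at most $(M+1)L+\ell_{ik}$. If $[i,k]$ were a block, Lemma 3.5 would bound this by $C(L+\gamma^{-1/2})\le\bar a$, a contradiction. Thus $D_{ik}>\eta_0$, and $R\le D/\eta_0$. $\square$

Under weak convexity the short serious steps can be counted too. Below, $\rho\ge1$, and $C_\rho$ denotes constants that may also depend on $\rho$. The algorithm does not use $\rho$.

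**Theorem 3.7.** *If the assumptions of Theorem 3.6 hold and $f$ is $\rho$-weakly convex, then $n\le C_\rho B(L/\varepsilon)^2$.*

**Proof.** Take $\mu=m_L\min\{\bar t,(1-m_R)/4,m_\alpha/\rho\}$. In view of (3.10), it suffices to show that each short serious step is full or cutting. The error in (2.3) is

$$E=\Delta_k-t_k\langle g^{k+1},p^k\rangle\ge-\tfrac\rho2t_k^2|p^k|^2.$$

If $E>m_\alpha v_k$, then either $\Delta_k>m_\alpha v_k$ and the step is full, or $\langle g^{k+1},p^k\rangle<0$. In the latter case (2.4) holds, because $\alpha_{k+1}^{k+1}=0$. If $E\le m_\alpha v_k$, then (2.3) implies $\rho t_k^2|p^k|^2>m_\alpha v_k$. So $t_k>m_\alpha/\rho$, and the step is full by (2.2). $\square$

For smooth functions the factor $(L/\varepsilon)^2$ disappears.

**Theorem 3.8.** *Let $\nabla f$ be $\rho$-Lipschitz, let $0<\gamma\le1$, and let (2.6) hold. If $|\nabla f(x^k)|>\varepsilon$ for all $k\le n$, then*

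$$n\le C_\rho\,\gamma^{-1/2}\big(1+R+D/\varepsilon^2\big).$$

**Proof.** No $x^k$ is $\varepsilon/(1+\rho)$-stationary. In the preceding proof we now have $|E|\le\frac\rho2t_k^2|p^k|^2$, so every serious step is full. By (3.10) there are at most $C_\rho B$ of them. It remains to bound by $C_\rho$ the length of a series of null steps at one point $x$.

Put $g=\nabla f(x)$. By (2.8), the gradients computed in the series have norm at most $(1+\rho)|g|$. After $M$ steps, Lemma 3.1 therefore applies with $L=(1+\rho)|g|$. After $C_\rho$ further steps it gives $\rho\sqrt{2w_k}\le|g|/4$. After another $M$ steps, all stored gradients lie within $|g|/4$ of $g$, and $|p^k|\le|g|/4$. From then on,

$$\langle g,p^{k+1}-p^k\rangle\ge\tfrac12\theta_k|g|^2\ge\frac{c_0w_k}{2(1+\rho)^2}.$$

The products $\langle g,p^k\rangle$ are nonnegative by (2.8), and $w_k$ does not increase. So after $q$ more null steps we have $\langle g,p^k\rangle\ge qc_0w_k/(2(1+\rho)^2)$. But if step $k$ is null, then (2.4) gives

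$$\langle g,p^k\rangle\le m_Rv_k+\rho|p^k|^2\le2(1+\rho)w_k.$$

Hence $q\le4(1+\rho)^3/c_0$. $\square$

## 4. Lower bounds

In this section $m_L\le1/2$; the value suggested in [5] is $0.1$. The line search accepts the unit stepsize whenever it satisfies (2.2), as the procedure of [5] does. All the steps in our examples will be unit steps.

The first two examples use $M=1$, so that $J^{k+1}=\{k+1\}$ and (2.1) has one free variable. Suppose that $e_k^+\ge\gamma(s_k^+)^2>0$, and that for some $\theta\in(0,1)$

$$p=(1-\theta)p^k+\theta g^{k+1},\qquad\langle g^{k+1}-p^k,p\rangle=e_k^+.\tag{4.1}$$

Then $\theta$ is the unique minimizer. Consequently $p^{k+1}=p$, $s_{k+1}=(1-\theta)s_k^+$ and

$$\alpha_{k+1}=e_{k+1}=(1-\theta)e_k^+=\langle g^{k+1}-p^{k+1},p^{k+1}\rangle.\tag{4.2}$$

We start with one fixed function, on which the iterates follow a circular level set.

**Theorem 4.1.** *Let $f$ be a compactly supported $C^\infty$ function on $\mathbb R^2$ with*

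$$f(x)=\tfrac32-x_1\quad\text{for }|x|\le\tfrac14,\qquad f(x)=\tfrac12|x|^2\quad\text{for }\tfrac12\le|x|\le2.$$

*Let $M=1$, $\bar a\ge2$ and $x^1=(0,6\sqrt\gamma)$. If $\gamma$ is sufficiently small, then $|\nabla f(x^k)|\ge0.9$ for all $k\le1/(6\sqrt\gamma)$.*

**Proof.** Put $b=6\sqrt\gamma$ and $P_k=|p^k|^2$. The first step gives $x^2=(1,b)$, $e_1^+=b^2/2$ and $s_1^+=1$. Equation (4.1) holds with $\theta=1/2$, so $p^2=(0,b/2)$ and $e_2=P_2=9\gamma$. We prove by induction that, for $2\le k\le1/b$,

$$\alpha_k=e_k=\langle x^k-p^k,p^k\rangle\le P_k,\qquad8\gamma\le P_k\le10\gamma,\qquad0.9\le|x^k|\le1.1.\tag{4.3}$$

Given (4.3), the unit step has $\Delta_k=e_k+P_k/2\ge v_k/2$ and is accepted. The path length so far is at most $1+\sqrt{10\gamma}/b<2$. So no reset occurs, and

$$e_k^+=P_k/2\ge4\gamma\ge\gamma(s_k^+)^2.$$

Equation (4.1) has the solution

$$\theta=\frac{3P_k/2-e_k}{|x^k-2p^k|^2}\in(0,2P_k],\qquad\text{and then}\qquad P_{k+1}=P_k+\theta(e_k-P_k/2).$$

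By (4.2), $e_{k+1}=(1-\theta)P_k/2\le P_{k+1}$, and the first part of (4.3) is preserved. Moreover, $|P_{k+1}-P_k|\le100\gamma^2$ and $\Delta_k\le15\gamma$. Over at most $1/b$ steps, $P_k$ changes by $O(\gamma^{3/2})$ and $|x^k|^2$ by $O(\gamma^{1/2})$. This preserves the other two parts. $\square$

The next example shows that the product of $\gamma^{-1/2}$ and $D/\varepsilon^2$ in Theorem 3.8 is necessary. The iterates descend along a helix.

**Theorem 4.2.** *Let $M=1$ and $\bar a=\infty$. There is an absolute constant $\rho_0$ with the following property. For each sufficiently small $\gamma$ there are a function $f$ on $\mathbb R^3$ with $\rho_0$-Lipschitz gradient and a starting point such that $f(x^n)\to-\infty$ and, for all $n$,*

$$|\nabla f(x^n)|>\tfrac12,\qquad f(x^1)-f(x^n)\le2+8n\sqrt\gamma.$$

**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put

$$\tau=(2\gamma)^{1/4},\qquad\theta=2\tau^2,\qquad q=\frac{\theta}{1-(1-\theta)\exp(-\mathrm i\tau)},\qquad\zeta=\frac q{1-\exp(\mathrm i\tau)}.$$

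Then $q=-2\mathrm i\tau+O(\tau^2)$ and $\zeta=2+O(\tau)$. For $k\ge2$ let $h_k=(k-2)\tau$, and define

$$x^k=(\zeta\exp(\mathrm ih_k),h_k),\qquad g^k=(\exp(\mathrm ih_k),-\tau),\qquad p^k=(q\exp(\mathrm ih_k),-\tau).$$

These vectors satisfy $x^{k+1}=x^k-p^k$ and $p^{k+1}=(1-\theta)p^k+\theta g^{k+1}$. The following numbers do not depend on $k$:

$$P=|p^k|^2=(5+O(\tau))\tau^2,$$

$$E=\langle g^{k+1}-p^k,p^{k+1}\rangle=\tfrac12\theta|g^{k+1}-p^k|^2=(1+O(\tau))\tau^2.$$

The second expression for $E$ follows from $|p^{k+1}|=|p^k|$. Also $\langle g^k-p^k,p^k\rangle=(1-\theta)E$ for all $k\ge2$.

Put $\Delta=P-\theta E$ and $b=\Delta/\tau-\tau-\operatorname{Im}\zeta=O(\tau)$. Fix a smooth compactly supported $\chi$ that equals one for $|z|\le3$, and let

$$F(z,h)=\chi(z)\operatorname{Re}\big(z\exp(-\mathrm ih)\big)-\frac\Delta\tau h+\frac{b\tau}{2\pi}\sin\frac{2\pi h}\tau.$$

The Hessian of $F$ is bounded uniformly in $\gamma$. For $k\ge2$ we have $\nabla F(x^k)=g^k$ and $F(x^k)-F(x^{k+1})=\Delta$.

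Let $g^1=2p^2-g^2$ and $x^1=x^2+g^1=(1,0)+O(\tau)$. Add to $F$ an affine function multiplied by a bump function of fixed shape, supported within distance $1/2$ of $x^1$. Choose the affine function so that the sum $f$ satisfies

$$\nabla f(x^1)=g^1,\qquad f(x^1)=F(x^2)+|g^1|^2-2(1-\theta)E.$$

Its coefficients are $O(1)$, so the Hessian stays uniformly bounded. The data at $x^k$, $k\ge2$, are unchanged.

We verify that the algorithm generates these vectors. The first step leads to $x^2$, with $e_1^+=2(1-\theta)E\ge\gamma|g^1|^2$. Equation (4.1) holds with weight $1/2$ and $p=p^2$. Hence, for $k=2$,

$$\alpha_k=e_k=(1-\theta)E,\qquad s_k\le(1-\theta)\sqrt P/\theta.\tag{4.4}$$

Assume (4.4). Since $\Delta/v_k=5/6+O(\tau)$, the unit step is accepted. By (2.5), $e_k^+=E$, while

$$\gamma(s_k^+)^2\le\gamma P/\theta^2=(5/8+O(\tau))\tau^2<E.$$

So (4.1) and (4.2) produce $p^{k+1}$ and give (4.4) for $k+1$. Finally, $\Delta_1<2$ and $0<\Delta=(5\sqrt2+O(\tau))\sqrt\gamma<8\sqrt\gamma$. $\square$

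In this example $n\ge\gamma^{-1/2}D/16$ as soon as $D\ge4$. By scaling, Theorem 3.8 with $R=0$ and $\rho\ge\rho_0$ is sharp jointly in $\gamma$ and $D/\varepsilon^2$.

Neither run evaluates the locality measure at a negative error. This has the following consequence.

**Corollary 4.3.** *Theorems 4.1 and 4.2 remain true if (1.1) is replaced by any measure that equals $\max\{e,\gamma s^2\}$ for $e\ge0$. They also remain true if subgradients with negative errors are discarded.*

Thus a stronger penalty on negative errors cannot improve the exponent. Removing the penalty doubles it.

**Theorem 4.4.** *Let $f$ be a compactly supported $C^\infty$ function on $\mathbb R$ with $f(x)=2-x$ on $[-\frac12,-\frac14]$ and $f(x)=x$ on $[0,1]$. Run the algorithm with $\alpha_M$ in place of $\alpha$, with $\bar a\ge2$, $\gamma\le1/16$, and any choice of the sets $J^k$. For every $x^1\in[-\frac12,-\frac14]$, we have $|f'(x^k)|=1$ for all $k\le1/(16\gamma)$.*

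**Proof.** Relations (2.7) and (2.8) also hold for $\alpha_M$. The first step has $p^1=-1$ and $x^2\in[\frac12,\frac34]$. Suppose that $x^2>\dots>x^k\ge0$ have been produced by unit steps, and that $p^{k-1}\le8\gamma$. All linearization errors at $x^k$ are nonpositive, and all distance measures are less than $2$. So there has been no reset, and all locality measures are at most $4\gamma$.

Since $x^k$ is not stationary, (2.8) gives $p^k\ge v_k>0$. If $\lambda_j^k>0$ for some $j\ge2$, then $g^j=1$, and (2.7) yields

$$p^k\le\hat v_k\le4\gamma+p^{k-1}p^k\le4\gamma+p^k/2.$$

Otherwise $p^k$ is a convex combination of $-1$ and $p^{k-1}$. In both cases $p^k\le8\gamma$. If $x^k\ge8\gamma$, the unit step stays in $[0,1]$ and has $\Delta_k=p^k\ge v_k$, so it is accepted. By induction, $x^k\ge\frac12-8\gamma(k-2)\ge0$ for $2\le k\le1/(16\gamma)$. $\square$

For functions with a Lipschitz gradient, $\gamma^{-1}$ is the exact order for $\alpha_M$. Indeed, $|\nabla f(x^k)|\le|p^k|+\rho s_k$ gives $v_k\ge\gamma|\nabla f(x^k)|^2/(1+\rho^2)$. The proofs that serious steps are full and that series of null steps have bounded length do not use the absolute value. Hence $n\le C_\rho(1+D/(\gamma\varepsilon^2))$ as long as the gradient norms exceed $\varepsilon$.

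## 5. Conclusions

We have confirmed and quantified the remark in [5] that the absolute value permits a small distance measure parameter. For stored subgradients of bounded age, and without resets, it reduces the worst-case dependence on $\gamma$ for smooth problems from $\gamma^{-1}$ to $\gamma^{-1/2}$. This is the best that can be achieved by changing only the treatment of negative errors. The same upper exponent holds for all steps on weakly convex problems, and for long serious steps and null steps on locally Lipschitz ones.

Three questions remain open. We have not shown that the factor $(L/\varepsilon)^2$ in Theorems 3.6 and 3.7 is sharp. We have not bounded the number of short serious steps without weak convexity. Finally, our upper bounds do not cover selection rules that keep individual subgradients for arbitrarily many iterations.

## References

[1] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, *SIAM J. Optim.* **33** (2023) 424–454.

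[2] A.A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Programming* **13** (1977) 14–22.

[3] N. Haarala, K. Miettinen and M.M. Mäkelä, Globally convergent limited memory bundle method for large-scale nonsmooth optimization, *Math. Programming* **109** (2007) 181–205.

[4] W. Hare and C. Sagastizábal, A redistributed proximal bundle method for nonconvex optimization, *SIAM J. Optim.* **20** (2010) 2442–2473.

[5] K.C. Kiwiel, An aggregate subgradient method for nonsmooth and nonconvex minimization, *J. Comput. Appl. Math.* **14** (1986) 391–400.

[6] K.C. Kiwiel, Efficiency of proximal bundle methods, *J. Optim. Theory Appl.* **104** (2000) 589–603.

[7] J. Liang, R.D.C. Monteiro and H. Zhang, Proximal bundle methods for hybrid weakly convex composite optimization problems, arXiv:2303.14896.

[8] F.-Y. Liao and Y. Zheng, A proximal descent method for minimizing weakly convex optimization, arXiv:2509.02804.

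[9] R. Mifflin, A modification and an extension of Lemarechal's algorithm for nonsmooth minimization, *Math. Programming Study* **17** (1982) 77–90.

[10] J. Vlček and L. Lukšan, Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization, *J. Optim. Theory Appl.* **111** (2001) 407–430.

[11] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, in: *Proc. 37th International Conference on Machine Learning* (2020).

[12] Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, in: *Proc. 41st International Conference on Machine Learning* (2024).
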